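# Patient Learning about Stochastic Payoff Structures: Overconfidence and the Maximin Action

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker repeatedly chooses among finitely many actions without knowing how her payoffs depend on an almost perfectly monitored state. Matsushima (1998) showed that a myopic adaptive learner may end up with the objective maximin action, and conjectured that her misperception survives patience. We examine this conjecture for a Bayesian who experiments *optimally*, forecasts signals with bounded recall, and believes that the payoff structure of each action is redrawn with a small probability $h$ per period.

If she underestimates the monitoring error by *any* amount and her prior is sufficiently optimistic, then for *every* discount factor the long run frequency of the maximin action tends to one as $h\to0$. If she does not underestimate the error, her long run loss from not knowing the payoffs vanishes as $h\to0$ and the discount factor tends to one. For a safe action and an uncertain action with two hypotheses and i.i.d. outcomes, we find the exact exponent of patience that separates the two outcomes. In a symmetric example, no degree of patience helps once her odds that the signal is right exceed the *cube* of the true odds.

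JEL Classification Numbers: D80, D81, D83.

## 1. Introduction

A decision maker faces the same set of actions in each of infinitely many periods. Her payoff depends on the state of the world in a way that she does not know, and she sees only a noisy signal of this state. Matsushima (1998) showed that if she is myopic and gives a fixed weight to her latest experience, she eventually uses a single action, whatever states she expects. With optimistic initial evaluations, it is the objective maximin action. Arbitrarily accurate monitoring does not prevent this.

His introduction conjectures that the misperception persists for a more patient decision maker. The question is whether the maximin outcome comes from a crude rule of behavior, or can befall someone who understands the value of information and pays for it optimally.

The conjecture is informal, and we give it the following form. The decision maker is Bayesian and maximizes her expected discounted payoff, with discount factor $\beta$. She believes that the payoff structure of each action is redrawn with a small probability $h$ in every period, although it is in fact fixed. This gives her a reason to discount old experience. It also gives her a reason to return to abandoned actions, so we study long run frequencies of choice.

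The answer turns on her perception of the monitoring error. Let the true error be $\varepsilon$ and the perceived error $\hat\varepsilon$, both small, and let her forecasts of the signal have bounded recall. Theorem 1 establishes the following.

- If $\hat\varepsilon<\varepsilon$ and her prior is sufficiently optimistic, then for every $\beta<1$ the frequency of the objective maximin action tends to one as $h\to0$. If $\hat\varepsilon$ is small enough, the convergence is uniform in $\beta$.
- If $\hat\varepsilon\ge\varepsilon$, her loss from not knowing the payoffs vanishes as $h\to0$ and $\beta\to1$, in any manner.

In this formulation, therefore, the conjecture is true under arbitrarily slight overconfidence and false without it.

We also determine how much patience offsets a given overconfidence. With a safe action and two hypotheses about an uncertain one, overconfidence is measured by the exponent $\kappa\in(0,1)$ at which her likelihood ratio has objective moment one. If $1-\beta=h^\gamma$, the boundary between the two outcomes is
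$$\min\{\gamma,1/2\}=\frac{1-\kappa}{1+\kappa}.$$
For $\kappa<1/3$, no degree of patience is enough.

The maximin property of adaptive learning was found independently by Sarin and Vahid (1999), and the persistence of unfavorable impressions is the "hot stove effect" of Denrell and March (2001). These learners do not optimize over time. In correctly specified Bayesian models with a fixed parameter, incomplete learning is typically attributed to discounting (Rothschild (1974), Aghion, Bolton, Harris and Jullien (1991), Kaji, Kandori and Yamamoto (2026)). Rustichini and Wolinsky (1995) and Keller and Rady (1999) show that errors persist in a changing, correctly specified environment. Here the frequency of the maximin action tends to one however high the discount factor is.

The theory of misspecified Bayesian learning mostly concerns agents who regard the parameter as fixed (Esponda and Pouzo (2016), Fudenberg, Romanyuk and Strack (2017), Fudenberg, Lanzani and Strack (2021)). Two works are closest to our mechanism. Frick, Iijima and Ishii (2023) show that small misspecification can have large effects when learning is slow. We borrow their use of powers of likelihood ratios as supermartingales. Fan and Glynn (2021) show that optimized bandit algorithms have heavy regret tails, so that a slight underestimate of the noise turns logarithmic regret into polynomial regret. In our model the false alarms behind such tails recur, and their consequences fill almost all periods.

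The decision maker's own problem is a restless bandit with hidden states and changing forecasts, and we do not solve it. The main technical step is a bound on the value of information that is uniform in the discount factor.

The paper proceeds as follows. Section 2 gives an example, and Section 3 gives the model and the basic theorem. Section 4 bounds the incentive to experiment. Sections 5 and 6 give general conditions for successful learning and for rigidity, and prove the basic theorem. Section 7 derives the exact boundary. Section 8 contains discussions.

## 2. An Example

An entrepreneur chooses between a safe action, known to pay 0, and an uncertain action. The uncertain action is *procyclical*: it pays 100 in a boom and $-100$ in a recession. She thinks that it might instead be *countercyclical*, with these payoffs reversed, and that its type is redrawn with probability $h$ in every period.

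After choosing, she sees a signal. It indicates a boom with known probability $p>1/2$, so the uncertain action is objectively better. Given either signal, the odds that it is right are $O>1$. She believes that they are $\hat O>1$. Put
$$\kappa=\log O/\log\hat O .$$
Her likelihood ratio $L$ in favor of "countercyclical" is $\hat O$ with objective probability $1/(1+O)$, and $1/\hat O$ otherwise. Hence $E[L^\kappa]=1$.

The following calculation is heuristic; Theorem 10 proves its conclusion. While she uses the uncertain action, her odds on "procyclical" are usually of order $1/h$. She abandons it when they fall to about
$$\eta=\max\{1-\beta,\sqrt h\}.$$
The term $\sqrt h$ appears because even a perfectly patient entrepreneur can postpone a test until a change has become more likely.

Such a fall needs a likelihood ratio of $1/(h\eta)$, which occurs about once in $(h\eta)^{-\kappa}$ periods. She then waits about $\eta/h$ periods before trying again. The safe action fills almost all periods if
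$$\eta/h\gg(h\eta)^{-\kappa}.$$
The table shows which action has limiting frequency one.

| | $h\to0$ first, then $\beta\to1$ | $h\to0$ with $1-\beta\le\sqrt h$ |
|---|---|---|
| $\hat O\le O$ | uncertain | uncertain |
| $O<\hat O<O^3$ | safe | uncertain |
| $O^3<\hat O$ | safe | safe |

## 3. Assumptions and the Basic Theorem

Let $A$, $\Phi$ and $V\subset[0,1]$ be finite sets of *actions*, *signals* and *payoffs*. In period $t\ge1$ the decision maker chooses $a_t\in A$ and then observes an *outcome* $y=(\phi,v)$.

For every $a$ there is a nonempty compact set $\mathcal P_a$ of distributions of the outcome. Its members have a common support $Y_a$, in which every signal occurs. The outcome of $a$ is drawn from a member of $\mathcal P_a$ that may depend on the history in any way. By compactness, every outcome in $Y_a$ has probability at least some $p_1>0$. A history is *feasible* if each outcome lies in the support for the action chosen.

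Her subjective model is as follows. For every $a$ she has a finite set $\Theta_a$ of *hypotheses* and a full-support prior $\pi_a$. Let $\underline\pi$ be the smallest prior probability. A hypothesis $\theta$ specifies a kernel $q_\theta(v|\phi)$, also written $q_\theta(y)$, and distinct hypotheses have distinct kernels. She believes that the hypotheses in force are initially drawn independently from the priors. Between periods, each is independently redrawn from its prior with probability $h>0$.

She regards signals as exogenous and forecasts them by $\delta(\phi|x)>0$. Here $x\in\Phi^k$ lists the last $k\ge0$ signals, starting from a fixed list, and $x\phi$ denotes the updated list. The expected payoff under $\theta$ is
$$U(x,\theta)=\sum_{\phi,v}\delta(\phi|x)\,q_\theta(v|\phi)\,v,$$
and we extend $U$ linearly to beliefs.

Her belief is a product $\mu=\otimes_a\mu_a$, revised in two steps. The *Bayes step* updates the component of the chosen action and yields $\mu^+$. The *forgetting step* then yields $(\mu^+)^h$, where
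$$\mu^h_a=(1-h)\mu_a+h\pi_a\quad\text{for every }a.$$
She follows a pure strategy that maximizes, after every history, her subjective expected payoff discounted by $\beta\in[0,1)$.

**Assumption 1:** There are $\lambda_0\in(0,1)$ and, for every $a$, a hypothesis $\theta_a^*$ with $q_{\theta_a^*}>0$ on $Y_a$, such that $L_\theta\equiv q_\theta/q_{\theta_a^*}$ satisfies
$$E_P[L_\theta^{\lambda_0}]<1\quad\text{for all }\theta\in\Theta_a\setminus\{\theta_a^*\}\text{ and }P\in\mathcal P_a.$$

Assumption 1 says that $\theta_a^*$ fits best. It holds whenever $E_P[\log L_\theta]<0$ for all such $\theta$ and $P$. Indeed, for each $P$ we then have $E_P[L_\theta^\lambda]<1$ for small $\lambda>0$. This persists for nearby $P$ and, by Jensen's inequality, for smaller $\lambda$, so compactness gives a common exponent.

Write $\langle X\rangle=\limsup_T T^{-1}\sum_{t\le T}E[X_t]$, with objective expectations. The *frequency* of $a$ and the *long run loss* are
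$$f_a=\langle 1\{a_t=a\}\rangle,\qquad R=\Big\langle\max_aU(x_t,\theta_a^*)-U(x_t,\theta^*_{a_t})\Big\rangle .$$
Thus $R$ compares her choices with those she would make if she were told $\theta^*$.

Put $\eta=\max\{1-\beta,\sqrt h\}$ and $B=\log(e/\eta)$. A sequence of pairs $(h,\beta)$ with $h\to0$ has *patience* $\gamma\in[0,1/2]$ if $\log\eta/\log h\to\gamma$. A fixed discount factor has patience 0.

The letters $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $h$, $\beta$, the history, the selections from $\mathcal P_a$, or the number $N$ introduced in Section 5. We always take $h$ small.

The **monitoring model** is the following special case.

- The set of states is $\Omega=\Phi$, with $m\ge2$ elements. The true payoff function is $u:A\times\Omega\to V$.
- After every history and action, each signal has objective probability at least $p_0>0$.
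- Given the signal, the state equals it with probability $1-\varepsilon$, and is drawn uniformly otherwise. She believes the same, with $\hat\varepsilon$ in place of $\varepsilon$.
- Every function from states to payoffs is a hypothesis: $\Theta_a=V^\Omega$.

Hence $\theta_a^*=u(a,\cdot)$, and
$$q_\theta(v|\phi)=(1-\hat\varepsilon)1\{\theta(\phi)=v\}+\hat\varepsilon\,|\theta^{-1}(v)|/m .$$
If her forecasts are correct, $R$ is within $2|\varepsilon-\hat\varepsilon|$ of her objective loss.

Let $\underline v(a)=\min_\omega u(a,\omega)$. Suppose that the maximin action $\hat a$ is unique, and put $\Delta_0=\underline v(\hat a)-\max_{b\ne\hat a}\underline v(b)$. For $\theta\in\Theta_{\hat a}$, let $\theta^\uparrow(\omega)=\max\{\theta(\omega),\underline v(\hat a)\}$. We call the prior *optimistic* if
$$\chi\equiv\sum_{\theta\ne\theta^\uparrow}\frac{\pi_{\hat a}(\theta)}{\pi_{\hat a}(\theta^\uparrow)}<\Delta_0. \tag{1}$$
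This plays the role of Matsushima's condition on initial evaluations. It requires no knowledge of $u$. The prior proportional to $H^{\sum_\omega\theta(\omega)}$, used for every action, satisfies (1) once $H$ exceeds a bound depending only on $V$ and $m$.

**Theorem 1:** *Consider the monitoring model with $0<\varepsilon,\hat\varepsilon\le p_0/(4+2\log m)$.*

*(i) If $\hat\varepsilon<\varepsilon$ and the prior is optimistic, then for every $\beta\in[0,1)$ and $b\ne\hat a$, $f_b\to0$ as $h\to0$.*

*(ii) If, in addition, $2\hat\varepsilon<(p_0\varepsilon/m)^{3m}$, this convergence is uniform in $\beta\in[0,1)$.*

*(iii) If $\hat\varepsilon\ge\varepsilon$, then for every full-support prior, $R\to0$ as $(h,\beta)\to(0,1)$.*

Part (i) applies even if $\hat a$ is never a best response, and even though the true payoff function fits her data best. The proof is completed in Section 6.

## 4. The Incentive to Experiment

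All probabilities in this section are subjective. Let $W(x,\mu)$ be her optimal discounted payoff, which is continuous and convex in $\mu$. We identify a profile $\theta=(\theta_a)$ with the point mass on it. The value of being told the current profile is
$$G(x,\mu)=\sum_\theta\mu(\theta)W(x,\theta)-W(x,\mu)\ge0 .$$
When the current profile is known, the current action teaches nothing. Therefore
$$W(x,\theta)=\max_aU(x,\theta_a)+\beta E\,W(x\phi,\theta')-J(x,\theta), \tag{2}$$
where $\theta'$ is the next profile and $J(x,\theta)=\beta E\,G(x\phi,\theta^h)\ge0$. Let $\|\cdot\|$ denote total variation distance.

**Lemma 2:** *We have $G\le CB$. Moreover, there is $\Lambda\le CB/\eta$ such that for all $x$ and all product beliefs $\mu,\nu$,*
$$|G(x,\mu)-G(x,\nu)|\le\Lambda\sum_a\|\mu_a-\nu_a\|. \tag{3}$$

**Proof:** Fix a stationary optimal strategy. For a full-support product belief $\mu$, let $D(x,\mu,\theta)\ge0$ be $W(x,\theta)$ minus the payoff of this strategy when it starts from $(x,\mu)$ and the current profile is $\theta$. Let $D_a(x,\mu,\theta_a)$ be the average of $D$ over $\theta_{-a}\sim\mu_{-a}$. Put $\Lambda=\sup D_a$, over $a$ and all arguments, and $\bar G=\sup G$, over $x$ and product beliefs. Both are at most $1/(1-\beta)$, and
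$$\sum_{\theta_a}\mu_a(\theta_a)D_a(x,\mu,\theta_a)=G(x,\mu). \tag{4}$$
The strategy for $\mu$ is also available at $\nu_a\otimes\mu_{-a}$. Hence
$$G(x,\nu_a\otimes\mu_{-a})\le\sum_{\theta_a}\nu_a(\theta_a)D_a(x,\mu,\theta_a)\le G(x,\mu)+\Lambda\|\nu_a-\mu_a\|.$$
Changing one component at a time and using continuity gives (3). We now bound $\Lambda$ and $\bar G$ in terms of each other.

First, fix $\theta_a$, draw $\theta_{-a}$ from $\mu_{-a}$, and run the strategy for $T=\lceil h^{-1/2}\rceil$ periods. By (2), $D_a(x,\mu,\theta_a)$ is at most $T$ plus the expected value of $D$ in period $T+1$. The likelihood of a history factorizes across actions. So, given the history and the whole hidden process of $a$, the other components are distributed according to her belief. We may therefore replace the final $D$ by $D_a$.

The hypothesis of $a$ is redrawn in this time with probability at most $hT$. In that case we use $D_a\le\Lambda$. Otherwise, (4) gives $D_a\le\bar GZ_{T+1}$, where $Z_t=1/\mu_{a,t}(\theta_a)$.

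Conditional on no redraw, the Bayes step does not raise the expectation of $Z_t$. The forgetting step applies the increasing concave map $Z\mapsto Z/(1-h+h\pi_a(\theta_a)Z)$. Repeated use of Jensen's inequality gives
$$E[Z_{T+1}\mid\text{no redraw}]\le\frac1{\underline\pi(1-(1-h)^T)}\le\frac2{\underline\pi hT}.$$
Thus $\Lambda\le T+hT\Lambda+2\bar G/(\underline\pi hT)$. Since $hT\le1/2$ and $\Lambda\le1/(1-\beta)$,
$$\Lambda\le C(1+\bar G)/\eta. \tag{5}$$

Second, consider choosing every action $n$ times and then continuing optimally. Let $\mu'$ be the belief after these $n|A|$ periods. By (2), (3) and $G(x,\theta)=0$,
$$G(x,\mu)\le n|A|+\Lambda\sum_aE\Big[1-\max_{\theta_a}\mu'_a(\theta_a)\Big].$$
Each expectation is the least probability of error in guessing the current hypothesis. Let $r<1$ bound $\sum_{\phi,v}\delta(\phi|x)\sqrt{q_\theta q_{\theta'}}$ over $x$ and distinct hypotheses for the same action. By Markov's inequality for square roots of likelihood ratios, the maximum likelihood guess errs with probability at most $n|A|h+|\Theta_a|r^n$. With (5),
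$$\bar G\le n|A|+C(1+\bar G)(nh+r^n)/\eta .$$
Take $n=\lceil C'B\rceil$, with $C'$ so large that $Cr^n/\eta\le1/4$. Since $\eta\ge\sqrt h$, we also have $Cnh/\eta\le1/4$ for small $h$, uniformly in $\beta$. Hence $\bar G\le2n|A|+1\le CB$, and (5) completes the proof. **Q.E.D.**

Since $h\le\eta^2$, Lemma 2 gives $\Lambda h\le C\eta B$. Define
$$\ell(x,\mu,b)=\sum_\theta\mu(\theta)\Big[\max_aU(x,\theta_a)-U(x,\theta_b)\Big],$$
$$\psi(x,\mu)=G(x,\mu)-\sum_\phi\delta(\phi|x)G(x\phi,\mu).$$
The first quantity is her expected regret from $b$. The second vanishes when the forecast is constant ($k=0$).

**Lemma 3:** *Suppose that $b$ is optimal at $(x,\mu)$ and that $\mu_b$ gives some hypothesis probability at least $1-w$. Then*
$$\max_aU(x,\mu_a)-U(x,\mu_b)\le2\Lambda w, \tag{6}$$
$$|\psi(x,\mu)-\ell(x,\mu,b)|\le C\eta B+2\Lambda w. \tag{7}$$

**Proof:** Let $I_a=E[W(x\phi,(\mu^+)^h)-W(x\phi,\mu^h)]$ when $a$ is chosen. Since $E[\mu^+|\phi]=\mu$, convexity gives $I_a\ge0$, and also
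$$I_a=E[G(x\phi,\mu^h)-G(x\phi,(\mu^+)^h)].$$
When $b$ is chosen, the triangle inequality through the point mass gives $E\|\mu_b^+-\mu_b\|\le2w$. So $I_b\le2\Lambda w$ by (3). As $b$ maximizes $U(x,\mu_a)+\beta I_a$, (6) follows.

Averaging (2) and subtracting the Bellman equation gives
$$G(x,\mu)=\ell(x,\mu,b)-\sum_\theta\mu(\theta)J(x,\theta)+\beta E\,G(x\phi,\mu^h)-\beta I_b .$$
By (3), both $J$ and $|G(x\phi,\mu^h)-G(x\phi,\mu)|$ are at most $|A|\Lambda h$. Also $(1-\beta)G\le C\eta B$. This proves (7). **Q.E.D.**

## 5. Successful Learning

From now on probabilities are objective. For an action $a$, let $Z_{a,t}=1/\mu_{a,t}(\theta_a^*)$, and let $z_{a,t}=Z_{a,t}-1$ be the odds against $\theta_a^*$. Given $1\le N\le1/h$, call period $t$ *settled* if $z_{a_t,t}\le Nh$.

**Lemma 4:** *Let $\lambda\in(0,1]$, and suppose that $E_P[L_\theta^\lambda]<1$ for all $\theta\ne\theta_a^*$ and $P\in\mathcal P_a$. Then, under any strategy,*
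$$\langle z_{a,t}^\lambda1\{a_t=a\}\rangle\le Ch^\lambda,\qquad\langle Z_{a,t}^{1+\lambda}\rangle\le Ch^{\lambda-1}.$$
*For $\lambda=1$, the second bound needs only $E_P[L_\theta]\le1$.*

In particular, under Assumption 1, unsettled periods have frequency at most $CN^{-\lambda_0}$.

**Proof:** Drop the index $a$. Put $z_\theta=\mu(\theta)/\mu(\theta^*)$ and
$$F=\sum_{\theta\ne\theta^*}(z_\theta+dz)^\lambda,\qquad d\in(0,1].$$
Then $z^\lambda\le F\le Cz^\lambda$. Let $r<1$ bound the moments in the statement. When $a$ is chosen, subadditivity gives
$$E[F^+]\le(1+|\Theta_a|d^\lambda)\,rF .$$
Fix $d$ so that this factor is less than one. If $\lambda=1$ and only $E_P[L_\theta]\le1$, linearity gives $E[F^+]\le F$.

Put $g=h/(1-h)\le2h$. In terms of the values after the Bayes step, the forgetting step is
$$z_\theta'=\frac{z_\theta+g\pi(\theta)Z}{1+g\pi(\theta^*)Z}. \tag{8}$$
Hence
$$z_\theta'+dz'\le\frac{(1+2g/d)(z_\theta+dz)+2g}{1+g\pi(\theta^*)Z}.$$
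Every period starts with $\mu(\theta^*)\ge h\underline\pi$, and the ratios $L_\theta$ are bounded on $Y_a$. So $hZ\le C$, and $(1+g\pi(\theta^*)Z)^{-\lambda}\le1-chZ$. It follows that
$$F'-F\le hF(C-cZ)+Ch^\lambda\le Ch^\lambda-chZ^{1+\lambda}.$$
Since $Z'\le2Z$, the two steps together give
$$E[F_{t+1}-F_t]\le-cE[F_t1\{a_t=a\}]-chE[Z_{t+1}^{1+\lambda}]+Ch^\lambda,$$
without the first term on the right in the weak case. For fixed $h$, $F$ is bounded. Averaging over $t$ proves both bounds. **Q.E.D.**

**Theorem 5:** *Suppose that Assumption 1 holds, and that for some $\kappa\in(0,1]$, $E_P[L_\theta^\kappa]\le1$ for all $a$, $\theta\in\Theta_a$ and $P\in\mathcal P_a$.*

*(i) If $\kappa=1$, then $R\to0$ as $(h,\beta)\to(0,1)$.*

*(ii) If $\kappa<1$, then $R\to0$ along every sequence with patience $\gamma>(1-\kappa)/(1+\kappa)$.*

**Proof:** Fix $N$. Call period $t$ *quiet* if periods $t,\dots,t+k$ are settled along every feasible continuation under her strategy. If $t$ is not quiet, one of these periods is unsettled with conditional probability at least $p_1^k$. Hence periods that are not quiet have frequency at most $CN^{-\lambda_0}$.

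Let $t$ be quiet, and take any $x'\in\Phi^k$. Some feasible continuation has $x_{t+k}=x'$. Period $t+k$ is then settled, so (7) and $\ell\ge0$ give $\psi(x',\mu_{t+k})\ge-CN\eta B$. In a settled period, each component of the belief moves by at most $CNh$. Therefore (3) gives
$$\psi(x',\mu_t)\ge-CN\eta B\quad\text{for all }x'.$$
Her forecast rule defines a Markov chain on $\Phi^k$ whose stationary distribution has full support. The mean of $\psi(\cdot,\mu_t)$ under this distribution is zero. Hence $\psi(x_t,\mu_t)\le CN\eta B$, and (7) yields
$$\ell(x_t,\mu_t,a_t)\le CN\eta B .$$

Let $a$ maximize $U(x_t,\theta_a^*)$, and let $r_t$ be the loss in period $t$. Restricting the sum that defines $\ell$ gives $\ell\ge r_t/(Z_{a,t}Z_{a_t,t})$, and $Z_{a_t,t}\le2$. By Lemma 4 and Jensen's inequality,
$$R\le CN^{-\lambda_0}+CN\eta B\sum_a\langle Z_{a,t}\rangle\le CN^{-\lambda_0}+CN\eta B\,h^{-(1-\lambda)/(1+\lambda)}$$
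for every $\lambda$ to which that lemma applies.

For (i), take $\lambda=1$. For (ii), Assumption 1 and convexity in the exponent show that Lemma 4 applies to every $\lambda\in(0,\kappa)$; take $\lambda$ close to $\kappa$. In both cases the second term vanishes. Finally, let $N\to\infty$. **Q.E.D.**

## 6. Rigidity

We add two assumptions.

**Assumption 2:** There are an action $\hat a$, a number $\Delta>0$, and hypotheses $\underline\theta_b\in\Theta_b$ for $b\ne\hat a$, such that for every $h$ and every feasible history,
$$U(x_t,\mu_{\hat a,t})\ge U(x_t,\underline\theta_b)+\Delta .$$

Assumption 2 says that each rival of $\hat a$ has a discrediting hypothesis. It holds if $U(x,\theta)\ge U(x,\underline\theta_b)+\Delta$ for all $x$ and all $\theta\in\Theta_{\hat a}$.

**Assumption 3:** There are $0<s<\lambda<1$ such that, for every $b\ne\hat a$ with $\underline\theta_b\ne\theta_b^*$, the ratio $L=L_{\underline\theta_b}$ satisfies
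$$E_P[L^\lambda]\ge1,\qquad E_P[L^{\lambda-s}L_\theta^s]<E_P[L^\lambda]$$
for all $P\in\mathcal P_b$ and $\theta\ne\underline\theta_b$.

The first inequality makes false alarms in favor of $\underline\theta_b$ more frequent than she expects. The second says that $\underline\theta_b$ best explains the data during such an alarm.

**Theorem 6:** *Suppose that Assumptions 1 through 3 hold. There is $\gamma_0>0$ such that $f_b\to0$ for all $b\ne\hat a$ along every sequence with patience $\gamma<\gamma_0$. In particular, this holds for every fixed $\beta<1$.*

We prepare three lemmas. Fix $b\ne\hat a$ and write $\underline\theta=\underline\theta_b$. Let $\zeta=c_0\eta/B$, with the constant $c_0$ so small that $\zeta\le1/2$ and $(1+2\Lambda)\zeta<\Delta$. By (6),
$$b\text{ is not chosen when }\mu_b(\underline\theta)\ge1-\zeta. \tag{9}$$
This is the only use of Assumption 2. Along a sequence with patience $\gamma$, we have $\zeta=h^{\gamma+o(1)}$.

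We shall take $N=h^{-\sigma}$ with $0<\sigma\le1/4$, so that $Nh\le\zeta$. If $\underline\theta=\theta_b^*$, then (9) shows that $b$ is chosen only in unsettled periods, and $f_b\to0$ uniformly in $\beta$. We therefore suppose that $\underline\theta\ne\theta_b^*$.

For $\theta\ne\underline\theta$, put
$$o_\theta=\mu_b(\theta)/\mu_b(\underline\theta),\qquad S=\sum_{\theta\ne\underline\theta}o_\theta,\qquad\rho_\theta=q_\theta/q_{\underline\theta}.$$
At an outcome with $q_{\underline\theta}(y)>0$, the Bayes step multiplies $o_\theta$ by $\rho_\theta(y)$. As in (8), the forgetting step gives
$$o_\theta'=\frac{o_\theta+g\pi_b(\theta)(1+S)}{1+g\pi_b(\underline\theta)(1+S)} .$$
Consequently,
$$o_\theta'\le\max\{o_\theta,1/\underline\pi\},\qquad o_\theta'\le o_\theta+g(1+S),\qquad S'\le S+g/\underline\pi. \tag{10}$$
For the last bound, $S'-S$ has numerator $g(1+S)[1-\pi_b(\underline\theta)(1+S)]\le g/\underline\pi$ and denominator at least one.

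The *window* of period $t$ consists of periods $t,\dots,t+M-1$, where $M=\lfloor c_1\zeta/h\rfloor$ and $c_1\le\underline\pi/8$ is a small constant. A forgetting step lowers $\mu_b(\underline\theta)$ by at most $h$. Hence (9) implies:
$$\text{once }S\le\zeta/2\text{ in a window, }b\text{ is not chosen again in that window.} \tag{11}$$

**Lemma 7:** *Suppose that whenever $b$ is chosen in a settled period, it is chosen at most $n$ times in that period's window with conditional probability at least $\xi$. Then*
$$f_b\le CN^{-\lambda_0}+\frac{Cnh}{\xi\zeta}.$$

**Proof:** Mark a period if $b$ is chosen in it, and is chosen at most $n$ times in its window. Among any $M$ consecutive periods at most $n$ are marked, because they all lie in the window of the first marked one. A settled choice of $b$ is marked with conditional probability at least $\xi$. So these choices have frequency at most $n/(\xi M)$. Lemma 4 bounds the rest. **Q.E.D.**

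Let $y_1,y_2,\dots$ be the outcomes of the successive choices of $b$ in a window. When the window ends, continue the sequence with artificial draws from a fixed member of $\mathcal P_b$. Given everything observed before it, $y_i$ has a law $P_i\in\mathcal P_b$. The next lemma uses the standard change of measure of sequential analysis (Siegmund (1985)).

**Lemma 8:** *Suppose that Assumption 3 holds. For $X\ge e$, let $\tau$ be the first $i$ with $L(y_1)\cdots L(y_i)\ge X$. With conditional probability at least $cX^{-\lambda}$, we have $\tau\le C\log X$ and*
$$\prod_{i=j}^\tau\rho_\theta(y_i)\le C(\log X)^{2/s}\quad\text{for all }j\le\tau\text{ and }\theta\ne\underline\theta .$$

**Proof:** The product $\Pi_i=\prod_{j\le i}L(y_j)^\lambda/E_{P_j}[L^\lambda]$ is a martingale with mean one. Let $Q$ have density $\Pi_n$, where $n=\lceil C\log X\rceil$. By Assumption 3 and compactness, the conditional $Q$-expectation of $\rho_\theta(y_i)^s$ is at most some $r<1$ for $i\le n$.

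Since $\rho_{\theta_b^*}=1/L$, Markov's inequality gives $Q(\tau>n)\le X^sr^n\le1/4$ when $C$ is large. It also shows that, with $Q$-probability at least $3/4$, no product of any $\rho_\theta$ over a subinterval of $\{1,\dots,n\}$ exceeds $(4|\Theta_b|n^2)^{1/s}$.

The event in the statement therefore has $Q$-probability at least $1/2$. It is determined at time $\tau$, and $\Pi_\tau\le(CX)^\lambda$ on it. Its objective probability is thus at least $(CX)^{-\lambda}/2$. **Q.E.D.**

**Lemma 9:** *Suppose that a string of $j$ outcomes in $Y_b$, each with $q_{\underline\theta}>0$, has $\prod\rho_\theta\le\alpha$ for all $\theta\ne\underline\theta$, where $0<\alpha\le1/4$. Put*
$$K=\frac{j\log(1/p_1)}{\log(1/(2\alpha))},$$
*and let $c_1$ be small enough. If $S\le\bar S$ at some moment in a window, with $\bar S\ge1$, then with conditional probability at least $c(\zeta/\bar S)^K$, $b$ is chosen at most $C\log(\bar S/\zeta)$ more times in the window.*

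**Proof:** Suppose that the next $j$ outcomes of $b$ in the window form the string, starting from odds $S_0$. By (10), $1+S\le C(1+S_0)$ throughout. The forgetting steps add at most $CgM(1+S_0)$ in total, and each addition is later multiplied by at most a constant. Hence the final odds are at most
$$\alpha S_0+Cc_1\zeta(1+S_0)\le2\alpha S_0+\zeta/8$$
for small $c_1$. Here $C$ does not depend on $c_1$.

After $i=\lceil\log(4\bar S/\zeta)/\log(1/(2\alpha))\rceil$ repetitions of the string, either the window has ended or $S\le\zeta/2$. These repetitions have probability at least $p_1^{ji}\ge c(\zeta/\bar S)^K$. Now use (11). **Q.E.D.**

**Proof of Theorem 6:** A string as in Lemma 9 exists with $\alpha=1/4$. To see this, fix $P\in\mathcal P_b$ and draw $j$ independent outcomes from the law proportional to $PL^\lambda$. The probability that some product exceeds $1/4$ is at most $|\Theta_b|4^sr^j$, which is less than one for large $j$.

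Suppose that $b$ is chosen in a settled period. Since $\mu_b(\underline\theta)\ge h\underline\pi$, we start with $o_{\theta_b^*}\le1/(h\underline\pi)$, and with $o_\theta\le N/\underline\pi$ for the other hypotheses.

Apply Lemma 8 with $X=1/h$. On its event, either the window ends before the $\tau$-th choice of $b$, or the first bound in (10) gives, after that choice,
$$S\le CN(\log(1/h))^{2/s}\le N^2.$$
Then apply Lemma 9 with $\bar S=N^2$. The condition of Lemma 7 holds with $n=C\log(1/h)$ and $\xi=ch^\lambda(\zeta/N^2)^K$. Therefore
$$f_b\le Ch^{\sigma\lambda_0}+h^{1-\lambda-2\sigma K-\gamma(1+K)+o(1)} .$$
If $\gamma<(1-\lambda)/(1+K)$, both terms vanish for a small enough $\sigma>0$. Take the least of these bounds over $b$ as $\gamma_0$. **Q.E.D.**

**Proof of Theorem 1:** Fix $a$, and write $u(\omega)=u(a,\omega)$ and $\nu(v)=|u^{-1}(v)|/m$. We have $Y_a=\Phi\times u(\Omega)$, and we may take $p_1=p_0\varepsilon/m$. Both errors are at most $p_0/2\le1/4$.

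*Step 1: the mean likelihood ratio.* Given $\phi$, the true probability of $v$ exceeds $q_u(v|\phi)$ by $(\varepsilon-\hat\varepsilon)(\nu(v)-1\{v=u(\phi)\})$. Let $\theta\ne u$ take values in $u(\Omega)$. Then
$$E[L_\theta|\phi]-1=(\varepsilon-\hat\varepsilon)\left[\frac{1-q_\theta(u(\phi)|\phi)}{\hat\varepsilon}-\frac{(1-\nu(u(\phi)))\,q_\theta(u(\phi)|\phi)}{q_u(u(\phi)|\phi)}\right].$$
The second fraction is at most $1/(1-\hat\varepsilon)$. The first is nonnegative, and is at least $(1-\hat\varepsilon)/\hat\varepsilon$ when $\theta(\phi)\ne u(\phi)$. The mean of the bracket is thus at least
$$\frac{p_0(1-\hat\varepsilon)}{\hat\varepsilon}-\frac1{1-\hat\varepsilon}>0 .$$
Hence, for every $P\in\mathcal P_a$,
$$E_P[L_\theta]-1\text{ has the sign of }\varepsilon-\hat\varepsilon. \tag{12}$$

*Step 2: part (iii).* If $\theta$ takes values outside $u(\Omega)$, replacing them by values in $u(\Omega)$ can only raise $L_\theta$ on $Y_a$. So $\hat\varepsilon\ge\varepsilon$ gives $E_P[L_\theta]\le1$ for all $\theta$. For $\theta\ne u$, the ratio $L_\theta$ is not identically one, so $E_P[L_\theta^{1/2}]<1$. Assumption 1 holds, and Theorem 5(i) applies.

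*Step 3: Assumption 1 when $\hat\varepsilon<\varepsilon$.* The payoff is $u(\phi)$ with conditional probability at least $1-\varepsilon$.

- If $\theta(\phi)=u(\phi)$, then $L_\theta\le1/(1-\hat\varepsilon)$ at this payoff, and $L_\theta\le m$ at the others.
- If $\theta(\phi)\ne u(\phi)$, the corresponding bounds are $\hat\varepsilon/(1-\hat\varepsilon)$ and $m/\hat\varepsilon$.

Thus, for $\theta\ne u$,
$$E_P[\log L_\theta]\le\varepsilon(2+\log m)+p_0(1-2\varepsilon)\log\hat\varepsilon\le p_0/2-p_0\log2<0 .$$

*Step 4: Assumption 2.* Let $\underline\theta_b$ be the constant function $\underline v(b)$. On $Y_{\hat a}$ we have $q_{\theta^\uparrow}\ge q_\theta$. Hence
$$\frac{\mu_{\hat a}(\theta)}{\pi_{\hat a}(\theta)}\le\frac{\mu_{\hat a}(\theta^\uparrow)}{\pi_{\hat a}(\theta^\uparrow)} \tag{13}$$
holds initially and is preserved by both steps of revision. The hypotheses with $\theta\ne\theta^\uparrow$ therefore have total probability at most $\chi$. So $U(x,\mu_{\hat a})\ge\underline v(\hat a)-\chi$, and Assumption 2 holds with $\Delta=\Delta_0-\chi$.

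*Step 5: part (i).* Let $\underline\theta_b\ne\theta_b^*$. By (12) and compactness, some $\lambda<1$ has $E_P[L^\lambda]\ge1$ for all $P$. The ratio $L$ is positive only when the payoff is $\underline v(b)$. At such outcomes $q_{\underline\theta_b}=1>q_\theta$ for every other $\theta$. Hence Assumption 3 holds with any $s\in(0,\lambda)$, and Theorem 6 applies.

*Step 6: part (ii).* Take the string in which each signal occurs once, always with payoff $\underline v(b)$. It satisfies Lemma 9 with $j=m$ and $\alpha=\hat\varepsilon$. The condition in (ii) says that $K<1/3$.

Apply Lemma 9 at the start of the window, with $\bar S=1/(h\underline\pi)$. Lemma 7, with $N=h^{-1/4}$, gives
$$f_b\le Ch^{\lambda_0/4}+C\log(1/h)\,h^{1-K}\zeta^{-1-K}.$$
For every $\beta$ we have $\zeta\ge c\sqrt h/\log(1/h)$. The last term is therefore at most $h^{(1-3K)/2+o(1)}$, uniformly in $\beta$. **Q.E.D.**

## 7. Characterization

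With two hypotheses, the bounds of Sections 5 and 6 meet.

**Theorem 10:** *Suppose that Assumptions 1 and 2 hold and that every $\Theta_a$ has at most two elements. Suppose that some $\kappa\in(0,1)$ satisfies $E_P[L_\theta^\kappa]=1$ for all $a$, $\theta\in\Theta_a$ and $P\in\mathcal P_a$. Consider a sequence with patience $\gamma$.*

*(i) If $\gamma<(1-\kappa)/(1+\kappa)$, then $f_b\to0$ for all $b\ne\hat a$.*

*(ii) If $\gamma>(1-\kappa)/(1+\kappa)$, then $R\to0$.*

*In particular, if $\kappa<1/3$, then $f_b\to0$ for all $b\ne\hat a$ as $h\to0$, uniformly in $\beta\in[0,1)$. If $\kappa>1/3$, then $R\to0$ as $h\to0$ with $1-\beta\le\sqrt h$.*

Consider a safe action and one uncertain action with two hypotheses and i.i.d. outcomes, under Assumptions 1 and 2. If $E[L_\theta]\le1$ for the hypothesis that fits worse, Theorem 5(i) applies. Otherwise the required $\kappa$ exists by continuity. The two theorems thus cover every misspecification in this class, apart from the boundary value of $\gamma$. After payoffs are normalized, they prove the table in Section 2.

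**Proof:** Part (ii) is Theorem 5(ii). For (i), we may again suppose that $\underline\theta_b\ne\theta_b^*$. Since $L$ is not identically one, $E_P[L^{\kappa/2}]<1$. So Assumption 3 holds with $\lambda=\kappa$ and $s=\kappa/2$.

Apply Lemma 8 with $X=4/(\underline\pi h\zeta)$, and suppose that the $\tau$-th choice of $b$ falls within the window. Each Bayes step divides $S$ by $L$. Because $\tau$ is a first passage time, $L(y_j)\cdots L(y_\tau)\ge1$ for every $j\le\tau$. Hence nothing added by a forgetting step has been magnified by time $\tau$.

Initially $S\le1/(h\underline\pi)$. By the last bound in (10), after the $\tau$-th choice,
$$S\le\frac1{h\underline\pi X}+\frac{gM}{\underline\pi}\le\frac\zeta2 .$$
By (11), Lemma 7 applies with $n=C\log(1/h)$ and $\xi=c(h\zeta)^\kappa$. Taking $N=h^{-1/4}$,
$$f_b\le Ch^{\lambda_0/4}+h^{1-\kappa-\gamma(1+\kappa)+o(1)} .$$
This proves (i).

Finally, every sequence with $h\to0$ has a subsequence with some patience $\gamma\le1/2$, and $1-\beta\le\sqrt h$ gives $\gamma=1/2$. The remaining claims follow because $(1-\kappa)/(1+\kappa)=1/2$ at $\kappa=1/3$. **Q.E.D.**

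## 8. Discussions

### 8.1. Constant Forecasts

When the forecast is constant, patience replaces the optimistic prior. Moreover, underconfidence gives complete success at a fixed discount factor.

**Proposition 11:** *Consider the monitoring model with errors bounded as in Theorem 1, $k=0$, and any full-support priors. Suppose that $a^*$ uniquely maximizes $U(\theta_a^*)$. There is $\beta_0<1$, depending on these data, such that for every fixed $\beta\in[\beta_0,1)$, as $h\to0$:*

*(i) if $\hat\varepsilon<\varepsilon$, then $f_b\to0$ for all $b\ne\hat a$;*

*(ii) if $\hat\varepsilon>\varepsilon$, then $f_b\to0$ for all $b\ne a^*$.*

**Proof:** Here $\psi=0$.

(i) The largest value of $\mu_{\hat a}/\pi_{\hat a}$ is at least one. By (13), it is attained at some $\theta=\theta^\uparrow$, which therefore has probability at least $\underline\pi$. So $\mu_b(\underline\theta_b)\ge1-\zeta$ implies $\ell\ge\underline\pi\Delta_0/2$ for the action $b$. For small $c_0$ and $\eta$, (7) then gives (9). The rest of the proof of Theorem 1(i) is unchanged.

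(ii) By Steps 1 and 2 above, $E_P[L_\theta]<1$ for every $\theta\ne\theta^*_{a^*}$. (If the replacement in Step 2 yields the true function, then $L_\theta\le1$, and $L_\theta$ is not identically one.) By compactness, $E_P[L_\theta^\lambda]\le1$ for some $\lambda\in(1,2]$.

For the action $a^*$, put $F=\sum_{\theta\ne\theta^*}z_\theta^\lambda$. The Bayes step does not raise its expectation. By (8), the forgetting step satisfies
$$F'-F\le ChZ(z+gZ)^{\lambda-1}-chZF\le Ch\min\{z+h,1\}^{\lambda-1}-chZ^{1+\lambda}1\{z\ge1\}.$$
Let $f=\langle1\{a_t\ne a^*\}\rangle$ and $N=h^{-1/2}$. Recall that $z^+\le Cz$ and $Z'\le2Z^+$. Averaging, and using $z_t\le\sqrt h$ at settled choices of $a^*$, we obtain
$$\langle Z_t^{1+\lambda}1\{Z_t\ge4\}\rangle\le Cf+o(1).$$
For fixed $\beta$, $\Lambda Nh\to0$. So at a settled choice of another action, (7) gives $c/Z_t\le\ell\le C\eta B$. For small $\eta$, Markov's inequality yields
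$$f\le C(\eta B)^{1+\lambda}f+o(1).$$
Choose $\beta_0$ so that the coefficient is below $1/2$. **Q.E.D.**

### 8.2. Other Small Misspecifications

The discontinuity is not special to monitoring errors. Take any finite model with a constant forecast and positive kernels, in which Assumption 2 holds for each hypothesis about $\hat a$. Let signals be drawn from $\delta$. Let the true kernel be $q_{\theta^*_{\hat a}}$ for $\hat a$, and $(1-w)q_{\theta_b^*}+wq_{\underline\theta_b}$ for every other $b$.

At $w=0$ we have $E[L_\theta]=1$, and $E[(L_\theta L_{\theta'})^{1/2}]<1$ for $\theta\ne\theta'$. Theorem 5(i) applies.

For small $w>0$ the strict inequalities persist, while $E[L_{\underline\theta_b}]>1$ whenever $\underline\theta_b\ne\theta_b^*$. Assumptions 1 and 3 then hold with $\lambda_0=s=1/2$ and $\lambda$ near one. By Theorem 6, $\hat a$ has limiting frequency one at every fixed discount factor.

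### 8.3. Further Remarks

Our rigidity concerns frequencies as $h\to0$. Unlike Matsushima's learner, the decision maker may return to other actions infinitely often. The argument also uses her belief that payoff structures change independently across actions, so that an alarm about one action does not rehabilitate another.

We have not determined the behavior on the boundary in Theorem 10. With more than two hypotheses, Theorems 5 and 6 bound the required patience from both sides, but the bounds need not coincide.
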